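# Fidelity estimation with two measurement bases per party

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of a fidelity estimate based on a fixed list of measurement settings need not vanish as the number of shots grows. We ask how many local bases are needed to bring it below $\epsilon$, with no assumption on the prepared state. For a maximally entangled target of local dimension $d$, exact estimation needs at least $d+1$ settings, and $B\le d$ mutually unbiased bases leave a risk of $1/(2B)$. We show that two bases per party nevertheless suffice for every $\epsilon$ once $d$ is large, with a number of shots independent of $d$. The smallest risk attainable with two bases lies between orders $1/\ln d$ and $\ln\ln d/\ln d$. With $O(\ln^2(1/\epsilon))$ bases, a much smaller dimension suffices and the sample complexity is optimal up to logarithms. These results also hold for all but a vanishing fraction of bipartite pure targets.

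## I. Introduction

The fidelity with a pure target is a standard measure of the quality of an entanglement source. The two halves of the state are usually measured separately, and each new basis has to be implemented and calibrated. The number of bases is therefore a cost of its own, distinct from the number of shots.

Seshadri *et al.* [1], building on Juditsky & Nemirovski [2], assign a nearly minimax optimal risk to any fixed list of settings. They exhibit protocols whose risk decays at the optimal rate, and an insufficient stabilizer protocol whose risk stays at $1/2$ for any number of shots. Between these extremes are protocols that do not determine the fidelity, but confine it to a short interval. This suggests a question: *how short can that interval be when each party has only a few bases?*

Earlier work points to a discouraging answer. Determining the fidelity with a state of full Schmidt rank $d$ takes at least $d+1$ local settings [3]. A few bases give fidelity bounds that are useful for certifying entanglement [4–7], but these bounds can be far from the true value. Zhu & Hayashi [8] proved that mutually unbiased bases (MUBs) are optimal for *verifying* a maximally entangled state with a given number of settings. Reaching a worst-case error $\epsilon$ with MUBs takes at least $\min\{d+1,1/(2\epsilon)\}$ bases, and we know of no earlier scheme that uses fewer.

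Here, we show that two bases per party are enough for any error $\epsilon$, provided that each party holds of order $\epsilon^{-1}\ln(1/\epsilon)$ qubits. The two bases are almost identical. They are obtained by running a quantum walk briefly forward or backward on an expander graph without short cycles. We also prove that any two-basis protocol needs of order $1/\epsilon$ qubits per party.

Section II A introduces the risk that remains with unlimited shots, and section II B evaluates it for MUBs. We present the two-basis scheme in section II C, the lower bounds in section II D, and the benefits of additional bases in section II E. Section III compares these results with other methods.

## II. Estimation with fixed local bases

### A. Residual risk

Alice and Bob each hold a $d$-dimensional system. We write the target $\rho=|\psi\rangle\langle\psi|$ in Schmidt form and set

$$|\psi\rangle=\sum_{x=1}^d v_x|x,x\rangle,\qquad v_x\ge0,\qquad \kappa=d\max_x v_x^2 .$$

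A maximally entangled state has $\kappa=1$. For a Haar-random target, $\kappa\to4$ in probability as $d\to\infty$ [9]. The prepared state $\sigma$ is arbitrary, and we wish to estimate $\operatorname{Tr}(\rho\sigma)$ from independent copies.

As in Ref. [3], a *setting* is a choice of one orthonormal basis of $\mathbb C^d$ for each party. We exclude trusted ancillas, since they would allow any randomized protocol to be counted as one setting. Suppose that setting $l=1,\dots,L$ is measured $R_l$ times. The risk of Ref. [1] at confidence level $1-\delta\in(0.75,1)$, with its regularization parameter set to zero, is

$$\varepsilon_*=\max\Big\{\tfrac12\operatorname{Tr}\rho(\chi_1-\chi_2)\ :\ \prod_l F_l(\chi_1,\chi_2)^{R_l/2}\ge\frac\delta2\Big\}.\tag{1}$$

Here $\chi_1,\chi_2$ are density matrices, and $F_l$ is the classical fidelity (squared Bhattacharyya coefficient) of their outcome distributions in setting $l$. We call the limit of $\varepsilon_*$ as all $R_l\to\infty$ the *residual risk* $\varepsilon_\infty$.

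Let $V$ be the real span of all outcome projectors. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Orthogonality refers to the trace inner product on Hermitian operators, and $C,C_0,C_1$ are absolute constants. The following lemma collects standard facts about linear estimation.

**Lemma II.1.** *The residual risk is*

$$\varepsilon_\infty=\max_{\Gamma\perp V,\ \|\Gamma\|_1\le1}\operatorname{Tr}(\rho\Gamma)=\min_{O\in V}\|\rho-O\|,\tag{2}$$

*and no estimator can guarantee a smaller error. If $O=\sum_lO_l$, where $O_l$ is diagonal in setting $l$ and $\|O_l\|\le K_l$, then*

$$\varepsilon_*\le\|\rho-O\|+\Big(2\ln(2/\delta)\sum_l K_l^2/R_l\Big)^{1/2}.\tag{3}$$

*The sum of the sample means of the $O_l$ is within this distance of $\operatorname{Tr}(\rho\sigma)$ with probability at least $1-\delta$.*

*Proof.* See Appendix A. ∎

### B. Toy problem: mutually unbiased bases

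Let $S$ be the real span of Alice's basis projectors, and let $\mathcal P$ be the orthogonal projection onto $S$. Whatever Bob measures, the operator

$$\Gamma_S=\rho-(\mathcal P\otimes\mathrm{id})(\rho)\tag{4}$$

is orthogonal to $V$. It determines the residual risk of MUBs exactly.

**Proposition II.1.** *Let $\rho$ be maximally entangled, and let Alice use $B\le d$ MUBs. Then $\varepsilon_\infty\ge1/(2B)$ for any choice of Bob's bases. Equality holds when each of Alice's bases is paired with its complex conjugate.*

*Proof.* Let $\Omega_b$ project onto equal outcomes in basis $b$ and its conjugate. The operators $\Omega_b-\rho$ are mutually orthogonal projectors of rank $d-1$ [8]. Hence $O=\frac1B\sum_b\Omega_b-\frac1{2B}I$ satisfies $\|\rho-O\|=1/(2B)$.

For the lower bound, unbiasedness gives

$$\Gamma_S=\rho-\frac1d\sum_b\Omega_b+\frac{B-1}{d^2}I.$$

Put $\eta=(d+1-B)/d^2$. Then $\Gamma_S$ has eigenvalue $(d-1)\eta$ on $|\psi\rangle$, and its only negative eigenvalue is $-\eta$, with multiplicity $B(d-1)$. Since it is traceless, $\|\Gamma_S\|_1=2B(d-1)\eta$. Now apply Eq. (2). ∎

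Two MUBs thus leave a confidence interval of length at least $1/2$ in every dimension.

### C. Two-basis measurement scheme

We regard the outcome labels $1,\dots,d$ as the vertices of a graph. For $\epsilon\in(0,1/2]$, put

$$\Delta=\lceil(4C_1\kappa/\epsilon)^2\rceil,\tag{5}$$

where $C_1\ge2$ is the constant of Proposition B.1. We use a graph of maximum degree at most $\Delta$ that has no short cycles and whose adjacency matrix $A$ is close to a multiple of $vv^T$. Lemma B.1 provides such a graph.

> **Box II.1: Two-basis measurement scheme**
>
> Set $g=\lceil32\kappa/\epsilon\rceil$ and $s=\sqrt{\epsilon/(8\Delta)}$. Take $A$ from Lemma B.1 with $h=g+1$.
>
> 1. Each party uses the bases $\{e^{+isA}|x\rangle\}_x$ and $\{e^{-isA}|x\rangle\}_x$. Measure each of the four pairs $(a,b)\in\{+,-\}^2$ equally often.
> 2. Give the outcome $(x,y)$ the score $\phi(k)=\max(g-k,0)^2/(4g-2)$, where $k$ is the graph distance between $x$ and $y$.
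> 3. With $\bar\phi_{ab}$ the mean score in setting $(a,b)$, output
> $$\widehat F=\frac{4\kappa}{\epsilon}\big(\bar\phi_{+-}+\bar\phi_{-+}-\bar\phi_{++}-\bar\phi_{--}\big).$$

**Theorem II.1.** *Let $\epsilon\in(0,1/2]$, and suppose that*

$$\ln d\ge C\,\frac\kappa\epsilon\ln\frac\kappa\epsilon .$$

*Then the scheme in Box II.1 achieves $\varepsilon_*\le\epsilon$ with*

$$R=O\big(\kappa^4\epsilon^{-6}\ln(2/\delta)\big)$$

*shots in total. For every prepared state $\sigma$, we have $|\widehat F-\operatorname{Tr}(\rho\sigma)|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix B 3. ∎

The mechanism is as follows. The four-term combination approximates a mixed derivative in the two walk times, so it describes Alice and Bob each taking one step. On a tree, steps along two different edges change the distance additively, and their mixed difference vanishes. This reflects the familiar decomposition of a tree metric into a sum over edges, used for instance by Haagerup [10].

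Only steps along the same edge survive. On the span of the vectors $|x,x\rangle$ they reproduce the adjacency matrix, which is close to a multiple of the target projector. The slow decay of $\phi$ switches the score off before any cycle becomes visible.

### D. The best risk with two bases

A large dimension is necessary for any two-basis scheme.

**Theorem II.2.** *Suppose that Alice uses at most two bases. Then, for any number and choice of Bob's bases,*

$$\varepsilon_\infty\ge\frac{1-2\kappa^2/d}{2(1+\kappa\ln d)} .$$

*Proof.* See Appendix C. ∎

The proof bounds $\|\Gamma_S\|_1$ by the entropy produced when the two bases are measured alternately. It is a noncommutative counterpart of the localization of electrical flows [11], whose optimal logarithmic form is due to Ref. [12]. The idea of controlling a projection by entropy production comes from that line of work.

**Corollary II.2.1.** *For bounded $\kappa$ and $d\to\infty$, the infimum of the residual risk over protocols with two bases per party satisfies*

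$$\frac{1-o(1)}{2\kappa\ln d}\ \le\ \inf\varepsilon_\infty\ \le\ \frac{C\kappa\ln\ln d}{\ln d}.$$

*Proof.* Combine Theorem II.2 with Theorem II.1 for $\epsilon=C\kappa\ln\ln d/\ln d$. ∎

The next result shows that one basis is never enough, and that two bases per party must be combined into more than two settings.

**Proposition II.2.**

1. *If Alice uses one basis, then $\varepsilon_\infty\ge(1-\kappa/d)/2$.*
2. *If the protocol has two settings, then $\varepsilon_\infty\ge(1-2\kappa/d)/4$.*
3. *If Alice uses $B$ bases, then $\varepsilon_\infty\ge(1-\kappa^2B/d)/(1+\kappa\sqrt{Bd})$.*

*Proof.* See Appendix C. ∎

### E. Additional bases

With more bases we can attach a vector to each edge, so that the score decays along a path by itself. This reduces both the required dimension and the number of shots.

**Theorem II.3.** *Let $\epsilon\in(0,1/2]$ and $\Lambda=\ln(\kappa/\epsilon)$.*

1. *If $B\ge3$ and $\ln d\ge C(\kappa/\epsilon)^{4/(B-2)}\Lambda^2$, then there is a protocol with $B$ bases per party and $\varepsilon_\infty\le\epsilon$.*
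2. *If $\ln d\ge C\Lambda^2$, then there is a protocol with $O(\Lambda^2)$ bases per party that achieves $\varepsilon_*\le\epsilon$ with $O\big(\kappa^2\Lambda^{10}\epsilon^{-2}\ln(2/\delta)\big)$ shots.*

*Proof.* See Appendix B 4. ∎

For fixed $B$ and $\kappa$, the first part gives a residual risk of at most $(\ln d)^{-(B-2)/4+o(1)}$. For bounded $\kappa$, the second part matches the best possible sample complexity, approximately $\ln(2/\delta)/(2\epsilon^2)$ [1], up to logarithms.

The number of bases needed for a given small risk is therefore not monotone in the dimension. For a maximally entangled target, Proposition II.2(3) forces

$$B\ge\min\{d/2,\ 1/(16d\epsilon^2)\}.$$

The requirement first grows with $d$, reaching order $1/\epsilon$ at $d\approx1/\epsilon$. It has fallen to $O(\ln(1/\epsilon))$ when $\ln d$ is of order $\ln^2(1/\epsilon)$, and it eventually equals two.

## III. Comparison with other methods

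### A. Local decompositions and fidelity witnesses

Gühne *et al.* [3] study exact local decompositions, which correspond to $\varepsilon_\infty=0$. For full Schmidt rank they need at least $d+1$ settings and construct about $2d$. Theorem II.1 shows that this growth with $d$ disappears for bounded $\kappa$ when any fixed error is allowed.

Fidelity witnesses [4–7] use few bases and are informative close to the target. Theorem II.1 gives a short two-sided interval for every prepared state, including those of intermediate fidelity. Table I summarizes the comparison.

| Scheme | Bases per party | Shots | Requirement |
|---|---|---|---|
| Complete set of MUBs [8] | $d+1$ | $O(d+\epsilon^{-2})$ | the MUBs exist |
| Incomplete set of MUBs | $\Theta(1/\epsilon)$ | $O(\epsilon^{-2})$ | the MUBs exist |
| Theorem II.3(2) | $O(\ln^2(1/\epsilon))$ | $O(\epsilon^{-2}\ln^{10}(1/\epsilon))$ | $\ln d\ge C\ln^2(1/\epsilon)$ |
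| Theorem II.1 | $2$ | $O(\epsilon^{-6})$ | $\ln d\ge C\epsilon^{-1}\ln(1/\epsilon)$ |

*Table I. Fixed protocols with risk $\epsilon$ for a maximally entangled target, at a fixed confidence level.*

### B. Quantum state verification

Zhu & Hayashi [8] show that a convex combination of $L$ separable projective tests, each accepting an entangled target with certainty, has second eigenvalue at least $1/L$. Our estimator escapes this obstruction because it uses graded scores and weights of both signs. Thus the bases that are optimal for verification can be worse for estimation by an unbounded factor. Coladangelo *et al.* [13] also use two bases to certify almost all multiqubit states, but their task is to distinguish high from low fidelity.

### C. Randomized protocols

Direct fidelity estimation [14] and classical shadows [15] draw their settings from large families. The idea of approximating the maximally entangled projector by an expander appears in Aharonov *et al.* [16], whose test uses quantum communication between the parties. In our scheme the whole graph is built into two fixed bases, and its degree can grow without adding settings.

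## IV. Concluding remarks and future research

Two bases per party can estimate the fidelity with a highly entangled target to vanishing error, and two is the minimum. The result concerns what is possible in principle. Our constants are large, and the bases act jointly on all the qubits held by one party. In Box II.1, systematic errors in the observed frequencies can also be amplified by a factor of order $\kappa^2/\epsilon^2$.

Several questions remain. We have not closed the factor $\ln\ln d$ in Corollary II.2.1, and we do not claim that the exponent $6$ in Theorem II.1 is optimal. Four settings suffice and two do not, but the case of three settings is open. It would also be interesting to treat targets with a strongly uneven Schmidt spectrum.

## Appendix A: Residual risk

*Proof of Lemma II.1.* By compactness, $\varepsilon_\infty$ is the maximum in Eq. (1) subject to $F_l=1$ for all $l$. This constraint says that $\chi_1-\chi_2\perp V$. Since $I\in V$, every $\Gamma\perp V$ is traceless. The traceless Hermitian operators with $\|\Gamma\|_1\le1$ are exactly those of the form $(\chi_1-\chi_2)/2$. This proves the first equality in Eq. (2), and the second is the duality between the trace and operator norms.

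The maximizing states have identical statistics, and their fidelities differ by $2\varepsilon_\infty$. A shorter interval cannot cover each of these fidelities with probability above $1/2$.

Now let $\chi_1,\chi_2$ be feasible in Eq. (1). Their total variation distance $T_l$ in setting $l$ obeys $T_l^2\le1-F_l\le-\ln F_l$, so $\sum_lR_lT_l^2\le2\ln(2/\delta)$. Moreover,

$$\tfrac12\operatorname{Tr}\rho(\chi_1-\chi_2)\le\|\rho-O\|+\sum_lK_lT_l .$$

The Cauchy–Schwarz inequality gives Eq. (3). Finally, the sum of sample means has bias at most $\|\rho-O\|$. By Hoeffding's inequality, its deviation from its mean exceeds the second term of Eq. (3) with probability at most $\delta$. ∎

## Appendix B: Construction of the protocols

### 1. The graph

We use the following case of Theorem 2.1 of Le, Levina & Vershynin [17]. Let $A_0$ be the adjacency matrix of a random graph on $d$ vertices with independent edges of probabilities $p_{xy}$, and let $D=d\max p_{xy}$. With probability at least $1-1/d$, the following holds for every set of at most $10d/D$ vertices. If the edges incident to this set are deleted, and the resulting graph has adjacency matrix $A$ and maximum degree $D'$, then

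$$\|A-\mathbb EA_0\|\le C(\sqrt D+\sqrt{D'}).$$

**Lemma B.1.** *Let $\Delta\ge4\kappa^2$ and $h\ge2$ be integers with $\Delta^{2h+2}\le d$. There is a graph on $\{1,\dots,d\}$ with maximum degree at most $\Delta$ and no cycle of length at most $2h+1$, such that*

$$\Big\|\frac{2\kappa}{\Delta}A-vv^T\Big\|\le\frac{C_0\kappa}{\sqrt\Delta}.$$

*Proof.* Take $p_{xy}=\Delta v_xv_y/(2\kappa)\le\Delta/(2d)$ for $x\ne y$, and $p_{xx}=0$. Then $D\le\Delta/2$. Call a vertex bad if its degree exceeds $\Delta$ or it lies on a cycle of length at most $2h+1$.

Each degree has mean and variance at most $\Delta/2$. By Chebyshev's inequality, it exceeds $\Delta$ with probability at most $2/\Delta$. The expected number of vertices on short cycles is at most

$$\sum_{k=3}^{2h+1}(\Delta/2)^k\le\Delta^{2h+1}\le d/\Delta.$$

By Markov's inequality, with probability at least $17/20$ there are at most $20d/\Delta\le10d/D$ bad vertices.

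Fix a graph for which this bound and the cited theorem both hold, and delete all edges at bad vertices. Then $\|A-\mathbb EA_0\|\le2C\sqrt\Delta$. The matrix $(2\kappa/\Delta)\mathbb EA_0$ differs from $vv^T$ by a diagonal matrix of norm $\kappa/d\le\kappa/\sqrt\Delta$, which proves the claim. ∎

In this graph every ball of radius $h$ induces a tree. Also, every non-backtracking walk of length at most $h$ is the unique shortest path between its ends.

Let $\Pi$ project onto the span of the vectors $|x,y\rangle$ with $\operatorname{dist}(x,y)\le h$. Then

$$\|\Pi(A\otimes I)\Pi\|\le2\sqrt\Delta,\qquad\|\Pi(I\otimes A)\Pi\|\le2\sqrt\Delta .\tag{B1}$$

Indeed, each of these operators is a direct sum of adjacency matrices of trees. Such a matrix equals $T+T^T$, where $T$ maps each non-root vertex to its parent and $\|T\|\le\sqrt\Delta$.

### 2. The target as a double commutator

We treat all the protocols together. For two bases only the case $m=1$, $c_e=1$, $\mu=1$ is needed.

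Assign a unit vector $c_e\in\mathbb R^m$ to each edge $e$, such that $|c_e^Tc_{e'}|\le\mu$ whenever $e\neq e'$ share a vertex. Define $P_e=c_ec_e^T$ and

$$H_j=\sum_{e=\{x,y\}}(c_e)_j\big(|x\rangle\langle y|+|y\rangle\langle x|\big),\qquad j=1,\dots,m .$$

Let $1\le g\le h-1$ be an integer. Let $\phi$ be a real sequence with $\phi(0)-\phi(1)=1/2$ and $\phi(k)=0$ for $k\ge g$. If the shortest path from $x$ to $y$ has edges $e_1,\dots,e_k$ with $k<g$, set

$$\Theta(x,y)=\phi(k)P_{e_1}\cdots P_{e_k},$$

where the empty product is the $m\times m$ identity. Otherwise set $\Theta(x,y)=0$. Finally, define

$$f_{jj'}=\sum_{x,y}\Theta(x,y)_{jj'}|x,y\rangle\langle x,y|,\qquad N=\sum_{j,j'}\big[H_j\otimes I,[I\otimes H_{j'},f_{jj'}]\big].$$

**Proposition B.1.** *Let $\beta=\max_{k\ge0}\mu^{k+1}|\phi(k)-2\phi(k+1)+\phi(k+2)|$ and $C_1=C_0+2$. Then $O=(2\kappa/\Delta)N$ satisfies*

$$\|O-\rho\|\le\frac{C_1\kappa}{\sqrt\Delta}+8\kappa\beta .$$

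*Proof.* The entry $\langle x',y'|N|x,y\rangle$ vanishes unless $e=\{x,x'\}$ and $e'=\{y,y'\}$ are edges. In that case, expanding the commutators gives

$$\langle x',y'|N|x,y\rangle=c_e^T\big[\Theta(x,y)-\Theta(x',y)-\Theta(x,y')+\Theta(x',y')\big]c_{e'} .\tag{B2}$$

*Equal edges.* If $e=e'$, this entry is $2\phi(0)-2\phi(1)=1$ when $x=y$, and $-1$ when $x=y'$. These entries form the operator $\widetilde A-\Sigma$, where

$$\widetilde A=\sum_{x,x'}A_{x'x}|x',x'\rangle\langle x,x|,\qquad\Sigma=\sum_{x,x'}A_{x'x}|x',x\rangle\langle x,x'| .$$

Lemma B.1 gives $\|(2\kappa/\Delta)\widetilde A-\rho\|\le C_0\kappa/\sqrt\Delta$. The operator $\Sigma$ is the swap restricted to adjacent pairs, so $\|\Sigma\|\le1$.

*Distinct edges.* Let $k$ be the least distance between an endpoint of $e$ and an endpoint of $e'$. If $k\ge g$, all four terms in Eq. (B2) vanish.

Otherwise, at the cost of a sign, we may assume that $x$ and $y$ are closest endpoints. Extending their shortest path by $e$ and $e'$ gives a non-backtracking walk of length $k+2\le h$. This walk contains the shortest paths for all four pairs.

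Let $Q$ be the product of the projectors along the path from $x$ to $y$. The bracket in Eq. (B2) is

$$\phi(k)Q-\phi(k+1)(P_eQ+QP_{e'})+\phi(k+2)P_eQP_{e'} .$$

Since $P_ec_e=c_e$, the entry equals

$$\pm\big(\phi(k)-2\phi(k+1)+\phi(k+2)\big)\,c_e^TQc_{e'} .$$

The last factor is a product of $k+1$ inner products between vectors on distinct adjacent edges. Hence the entry has modulus at most $\beta$.

The operator $N'$ formed by these entries is therefore dominated entrywise, in absolute value, by $\beta\,\Pi(A\otimes I)\Pi(I\otimes A)\Pi$. Eq. (B1) gives $\|N'\|\le4\Delta\beta$. The claim follows from $N=\widetilde A-\Sigma+N'$. ∎

From now on $\Delta$ is given by Eq. (5). Thus $C_1\kappa/\sqrt\Delta\le\epsilon/4$ and $\ln\Delta=O(\Lambda)$, where $\Lambda=\ln(\kappa/\epsilon)$.

### 3. Two bases

*Proof of Theorem II.1.* For $C$ large enough, the hypothesis gives $\Delta^{2g+4}\le d$, so Lemma B.1 applies with $h=g+1$. Take $m=1$ and $c_e=1$, so that $H_1=A$, and write $f=f_{11}$.

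The score in Box II.1 satisfies $\phi(0)-\phi(1)=1/2$ and $0\le\phi\le g/2$. Its second differences lie in $[0,1/(2g-1)]$. Thus $8\kappa\beta\le8\kappa/g\le\epsilon/4$, and Proposition B.1 gives $\|O-\rho\|\le\epsilon/2$.

Let $U_{t,t'}=e^{itA}\otimes e^{it'A}$ and $G(t,t')=U_{t,t'}fU_{t,t'}^\dagger$. The expectation of $\widehat F$ is $\operatorname{Tr}(O_s\sigma)$, where

$$O_s=-\frac{\kappa}{2\Delta s^2}\sum_{a,b=\pm1}ab\,G(as,bs).$$

We have $\partial_t\partial_{t'}G=-U_{t,t'}NU_{t,t'}^\dagger$. Integrating over $[-s,s]^2$ gives the exact identity

$$O_s=(\mathcal T\otimes\mathcal T)(O),\qquad\mathcal T(X)=\frac1{2s}\int_{-s}^se^{itA}Xe^{-itA}\,dt .$$

Averages of unitary conjugations do not increase the operator norm. Therefore

$$\|O_s-\rho\|\le\epsilon/2+\|(\mathcal T\otimes\mathcal T)(\rho)-\rho\|.$$

To bound the last term, write $A_1=A\otimes I$. The first-order term in Taylor's formula averages to zero, so

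$$\|(\mathcal T\otimes\mathrm{id})(\rho)-\rho\|\le\frac{s^2}6\big\|[A_1,[A_1,\rho]]\big\|\le\frac{s^2}3\big(\|A_1^2\psi\|+\|A_1\psi\|^2\big).$$

Here $\|A_1\psi\|^2=\sum_xv_x^2(A^2)_{xx}\le\Delta$. Since the graph has no $4$-cycles, also $\|A_1^2\psi\|^2=\sum_xv_x^2(A^4)_{xx}\le2\Delta^2$. The right-hand side is thus at most $s^2\Delta=\epsilon/8$. The same holds for Bob, and we obtain $\|O_s-\rho\|\le3\epsilon/4$.

Each of the four terms of $O_s$ is diagonal in its setting and has norm at most $2\kappa g/\epsilon$. Taking

$$R_l=\big\lceil512\,\kappa^2g^2\epsilon^{-4}\ln(2/\delta)\big\rceil$$

makes the second term of Eq. (3) at most $\epsilon/4$. Lemma II.1 completes the proof. ∎

### 4. Additional bases

*Proof of Theorem II.3.* For $m\ge2$, put $\tau=(2\Delta)^{-2/(m-1)}$ and $\mu=\sqrt{1-\tau}$. We obtain the edge vectors from the usual greedy packing argument.

For a fixed unit vector $c$ and a uniformly random unit vector $u\in\mathbb R^m$, the variable $1-(c^Tu)^2$ has density proportional to $t^{(m-3)/2}(1-t)^{-1/2}$. The second factor is increasing, so

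$$\Pr\big(|c^Tu|>\mu\big)\le\tau^{(m-1)/2}=\frac1{2\Delta}.$$

Consider a maximal family of unit vectors whose pairwise inner products have modulus at most $\mu$. The regions $\{u:|c^Tu|>\mu\}$ around its members cover the sphere, so the family has at least $2\Delta$ members. Each edge meets at most $2\Delta-2$ others. We can therefore assign these vectors greedily so that adjacent edges receive different ones.

Take

$$g=\lceil(2/\tau)\ln(16\kappa/\epsilon)\rceil,\qquad\phi(k)=\tfrac12\max(g-k,0).$$

The only nonzero second difference of $\phi$ is at $k=g-1$, where it equals $1/2$. Hence $8\kappa\beta=4\kappa\mu^g\le4\kappa e^{-g\tau/2}\le\epsilon/4$, and $\|O-\rho\|\le\epsilon/2$.

Let $G_{jj'}(t,t')$ be the conjugate of $f_{jj'}$ by $e^{itH_j}\otimes e^{it'H_{j'}}$. Then

$$O=-\frac{2\kappa}\Delta\sum_{j,j'}\partial_t\partial_{t'}G_{jj'}(0,0).\tag{B3}$$

*Part 1.* Set $m=B-1$ and $h=g+1$. Since $g=O\big((\kappa/\epsilon)^{4/(B-2)}\Lambda\big)$, the hypothesis allows us to apply Lemma B.1. Give each party the Schmidt basis and the $m$ bases $\{e^{isH_j}|x\rangle\}_x$, and measure all pairs.

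Replace each derivative in Eq. (B3) by

$$s^{-2}\big[G_{jj'}(s,s)-G_{jj'}(s,0)-G_{jj'}(0,s)+G_{jj'}(0,0)\big].$$

The resulting operator lies in $V$ and tends to $O$ as $s\to0$. For small enough $s>0$, Eq. (2) gives $\varepsilon_\infty\le\epsilon$.

*Part 2.* Set $m=1+\lceil\ln(2\Delta)\rceil$. Then $\tau\ge e^{-2}$, so both $m$ and $g$ are $O(\Lambda)$. Choose a positive integer $r=O(\Lambda)$ such that

$$16\kappa m^2g(1+4r)4^{-r}\le\epsilon/4,\tag{B4}$$

and put $h=g+2r+2$. Lemma B.1 applies because $(2h+2)\ln\Delta=O(\Lambda^2)$.

We first bound the derivatives of $G_{jj'}$. The operator $f_{jj'}$ has norm at most $g/2$ and is supported on pairs at distance less than $g$. Each commutator with $H_j\otimes I$ or $I\otimes H_{j'}$ enlarges this distance by at most one. Up to depth $2r+2$, we may therefore compress these Hamiltonians by $\Pi$. Each $H_j$ is dominated entrywise by $A$, so Eq. (B1) yields

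$$\|\partial_t^p\partial_{t'}^qG_{jj'}(t,t')\|\le(4\sqrt\Delta)^{p+q}\,\frac g2\qquad(p+q\le2r+2)\tag{B5}$$

for all $t,t'$.

Next we use the standard central difference formula

$$\mathcal Du=\frac1s\sum_{0<|n|\le r}w_nu(ns),\qquad w_n=\frac{(-1)^{n+1}(r!)^2}{n\,(r-n)!\,(r+n)!}.$$

It is the derivative at zero of the polynomial interpolating $u$ at $-rs,\dots,rs$. We have $|w_n|\le1$, and the interpolation remainder gives

$$|u'(0)-\mathcal Du|\le\frac{(r!)^2}{(2r+1)!}s^{2r}\sup|u^{(2r+1)}|\le s^{2r}\sup|u^{(2r+1)}|.$$

Taking expectation values extends this bound to Hermitian matrix functions in operator norm.

Take $s=1/(8\sqrt\Delta)$, and write

$$\partial_t\partial_{t'}-\mathcal D_t\mathcal D_{t'}=(\partial_t-\mathcal D_t)\partial_{t'}+\mathcal D_t(\partial_{t'}-\mathcal D_{t'}).$$

By Eq. (B5), replacing one derivative in Eq. (B3) by $\mathcal D_t\mathcal D_{t'}G_{jj'}$ changes it by at most $8\Delta g(1+4r)4^{-r}$. By Eq. (B4), replacing all of them changes $O$ by at most $\epsilon/4$. The new operator is thus within $3\epsilon/4$ of $\rho$.

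It uses the $2rm=O(\Lambda^2)$ bases $\{e^{insH_j}|x\rangle\}_x$ for each party, and hence $L=(2rm)^2$ settings. The term belonging to each setting has norm at most

$$K=\frac{2\kappa}{\Delta s^2}\cdot\frac g2=64\kappa g.$$

With $R_l=\lceil32LK^2\epsilon^{-2}\ln(2/\delta)\rceil$, Eq. (3) gives $\varepsilon_*\le\epsilon$. The total number of shots is $O(\kappa^2\Lambda^{10}\epsilon^{-2}\ln(2/\delta))$. ∎

## Appendix C: Lower bounds

For a basis with rank-one projectors $e_z$, let $\mathcal E(X)=\sum_z\operatorname{Tr}(e_zX)e_z$ be the dephasing channel. It is the orthogonal projection onto the span of the $e_z$. Also define

$$\mathcal J(X)=\operatorname{Tr}_1[(X\otimes I)\rho]=\operatorname{diag}(v)\,X^T\operatorname{diag}(v),$$

so that $\|\mathcal J(X)\|_p\le(\kappa/d)\|X\|_p$.

Suppose that Alice uses $B$ bases, and let $X_n$ be an orthonormal basis of $S$. Then $(\mathcal P\otimes\mathrm{id})(\rho)=\sum_nX_n\otimes\mathcal J(X_n)$. Since $\dim S\le Bd$, we obtain

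$$1-\operatorname{Tr}(\rho\Gamma_S)=\|(\mathcal P\otimes\mathrm{id})(\rho)\|_2^2\le\kappa^2B/d .\tag{C1}$$

*Proof of Proposition II.2.* For any dephasing,

$$\operatorname{Tr}[\rho\,(\mathcal E\otimes\mathrm{id})(\rho)]=\sum_z\langle\psi|e_z\otimes I|\psi\rangle^2\le\kappa/d,$$

and the same bound holds on Bob's side. For part 1, apply Eq. (2) to $\rho-(\mathcal E\otimes\mathrm{id})(\rho)$, which has trace norm at most $2$.

For part 2, let $\mathcal E$ be Alice's dephasing in the first setting and $\mathcal E'$ be Bob's dephasing in the second. The operator

$$\Gamma=[(\mathrm{id}-\mathcal E)\otimes(\mathrm{id}-\mathcal E')](\rho)$$

is orthogonal to the outcome projectors of both settings. It is a signed sum of four states, so $\|\Gamma\|_1\le4$. The bound above gives $\operatorname{Tr}(\rho\Gamma)\ge1-2\kappa/d$.

For part 3, use $\|\cdot\|_1\le d\|\cdot\|_2$ on $\mathbb C^d\otimes\mathbb C^d$. Eq. (C1) then gives $\|\Gamma_S\|_1\le1+\kappa\sqrt{Bd}$, and Eq. (2) applies. ∎

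*Proof of Theorem II.2.* Let $\mathcal E_1,\mathcal E_2$ be Alice's dephasings. For $b\in\{1,2\}$ and $k\ge1$, let $\mathcal W_{b,k}$ be the product of $k$ alternating dephasings, with $\mathcal E_b$ applied first. Put $\mathcal M_{b,k}=\mathcal W_{b,k}-\mathcal W_{b,k+1}$. We claim that

$$2\mathcal P=\mathcal E_1+\mathcal E_2+\sum_{b=1}^2\sum_{k\ge1}\mathcal M_{b,k}\mathcal M_{b,k}^* .\tag{C2}$$

By Jordan's lemma for two orthogonal projections, it suffices to check this on common invariant blocks of dimension one and two.

On a one-dimensional block where $\mathcal E_1=\mathcal E_2$, the series vanishes and $\mathcal P=\mathcal E_1$. On a one-dimensional block where they differ, the series equals $1$ and $\mathcal P=1$. Eq. (C2) holds in both cases.

On a two-dimensional block we have $\mathcal P=\mathrm{id}$ and $\mathcal E_b=u_bu_b^T$, for unit vectors with $u_1^Tu_2=c\in(0,1)$. Let $j$ be the index of the last dephasing in $\mathcal W_{b,k}$, and let $j'$ be the other index. Then

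$$\mathcal M_{b,k}=c^{k-1}(u_j-cu_{j'})u_b^T,\qquad\mathcal M_{b,k}\mathcal M_{b,k}^*=c^{2k-2}(1-c^2)(\mathrm{id}-\mathcal E_{j'}).$$

Summing over $b$ and $k$ gives $2\,\mathrm{id}-\mathcal E_1-\mathcal E_2$, which proves Eq. (C2).

Now fix $b$, and let $e_z$ be the projectors of basis $b$. Define the states $\omega_{z,k}=\mathcal W_{b,k}(e_z)$ and their differences $Y_{z,k}=\omega_{z,k}-\omega_{z,k+1}$. Since $\mathcal M_{b,k}=\mathcal M_{b,k}\mathcal E_b$, we have

$$\mathcal M_{b,k}\mathcal M_{b,k}^*(X)=\sum_z\operatorname{Tr}(Y_{z,k}X)\,Y_{z,k}.$$

It follows that

$$\big\|(\mathcal M_{b,k}\mathcal M_{b,k}^*\otimes\mathrm{id})(\rho)\big\|_1=\Big\|\sum_zY_{z,k}\otimes\mathcal J(Y_{z,k})\Big\|_1\le\frac\kappa d\sum_z\|Y_{z,k}\|_1^2 .\tag{C3}$$

Each $\omega_{z,k+1}$ is a dephasing of $\omega_{z,k}$. The relative entropy of $\omega_{z,k}$ with respect to $\omega_{z,k+1}$ therefore equals the increase in von Neumann entropy $\mathsf H$. The quantum Pinsker inequality gives

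$$\sum_{k\ge1}\|Y_{z,k}\|_1^2\le2\sum_{k\ge1}\big(\mathsf H(\omega_{z,k+1})-\mathsf H(\omega_{z,k})\big)\le2\ln d .$$

Thus the sum of Eq. (C3) over $k$ is at most $2\kappa\ln d$ for each $b$. By Eq. (C2),

$$\|(\mathcal P\otimes\mathrm{id})(\rho)\|_1\le1+2\kappa\ln d,$$

and so $\|\Gamma_S\|_1\le2+2\kappa\ln d$. Eq. (C1) gives $\operatorname{Tr}(\rho\Gamma_S)\ge1-2\kappa^2/d$. Substituting both bounds into Eq. (2) completes the proof. ∎
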